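\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Dir}{Dir}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Convex Regularization and a Sharp Quantitative Representer Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inverse problem with $m$ measurements, regularized by the gauge of a compact convex set, has a solution made of $m$ atoms as soon as it has a solution. We prove that \emph{every} solution lies within $\tau R/\sqrt{k+1}$ of the set of \emph{exact} solutions made of $m+k$ atoms. Here $\tau$ is the value of the gauge and $R$ is the radius of the set of atoms in a Hilbert norm. The data fitting term is arbitrary and the error does not depend on $m$. We find the optimal constant for every dimension of the face containing the solution, and the two classical representer theorems are the endpoints of this estimate. We also treat unbounded convex sets and arbitrary norms, and we apply the results to measures, splines, positive quadrature and total gradient variation.
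\end{abstract}

\section{Introduction}

Let $\Phi:E\to\R^m$ be a continuous linear map on a Hausdorff locally convex space, and let $C\subset E$ be a closed convex set containing $0$. A standard way to estimate a signal from a perturbed version of its image by $\Phi$ is to solve
\begin{equation}\label{eq:main}
\inf_{u\in E} f(\Phi u)+J_C(u),\qquad J_C(u)=\inf\{\lambda>0: u\in\lambda C\},
\end{equation}
where $f:\R^m\to\R\cup\{+\infty\}$ is any data fitting term. We write $S^\star$ for the set of solutions.

Suppose for this introduction that $C$ is compact, and call its extreme points \emph{atoms}. Boyer, Chambolle, De Castro, Duval, de Gournay and Weiss \cite{note,long} proved that if $S^\star\neq\emptyset$, then some solution is a conical combination of $m$ atoms. For convex $f$, they also showed that a solution in a $j$-dimensional face of $S^\star$ needs at most $m+j$ atoms. These results build on \cite{dubins,fj}. A similar theorem is due to Bredies and Carioni \cite{bc}, and Duval \cite{duval} refined the count using the faces of $f$. Recent work studies faces in moment problems \cite{hkw} and obtains smaller counts for randomly reweighted likelihoods \cite{jiang}.

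The numbers $m$ and $m+j$ cannot be lowered in general. However, $j$ may be infinite, and the solutions with $m$ atoms may all be far from the solution one cares about. We determine what happens between these two counts. For any $f$, any solution $u^\star$ and any $k<j$, the distance from $u^\star$ to the solutions with $m+k$ atoms, in a Hilbert norm for which the atoms lie in a ball of radius $R$, is at most
\begin{equation}\label{eq:intro}
J_C(u^\star)\,R\,\sqrt{\frac{1}{k+1}\Big(1-\frac kj\Big)}.
\end{equation}
The constant is optimal for all $m$, $k$ and finite $j$. In a space of type $p>1$ we obtain the optimal rate $k^{1/p-1}$, again uniformly in $m$.

The closest approximation result is Maurey's lemma \cite{maurey}, with its refinements \cite{makovoz,sx}. It gives the rate $k^{-1/2}$, but its approximants change $\Phi u$, so they are not solutions and may be infeasible. Applying it to the extreme points of the solution set does give solutions, but with $m(k+1)$ atoms. Estimate \eqref{eq:intro} replaces this product by the sum $m+k$, with no loss in the constant.

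Our proofs delete atoms along a martingale that preserves the measurements. This general scheme is familiar from balanced sampling \cite{dt} and from Bansal's sub-isotropic rounding \cite{bansal}. The concentration bounds of \cite{bansal} require the number of constraints to stay below a fixed fraction of the number of remaining variables, which fails here when $k\ll m$. The ingredients which are new, to our knowledge, are Lemmas~\ref{lem:step} and~\ref{lem:gauss}. They bound the cost of a step in terms of the \emph{excess} of variables over constraints alone. Other borrowed ideas are credited where they are used.

\section{Definitions and preliminaries}

\paragraph{Lineality space.}
As in \cite{note}, we set $C_K=\{u:u+C=C\}$, fix a linear complement $W$ of $C_K$, and put $C_B=C\cap W$. Each $u\in E$ splits as $u_K+u_B$ with $u_K\in C_K$ and $u_B\in W$, and $J_C(u)=J_{C_B}(u_B)$. We let $d=\dim\Phi(C_K)$, and $\Pi$ is the orthogonal projector onto $\Phi(C_K)^\perp$.

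\paragraph{Atoms.}
Suppose that $C_B$ is closed and locally compact. The cone $\K=\{(v,s):J_{C_B}(v)\le s\}$ is closed and contains no line. It is locally compact, because its part $\{s\le1\}$ is a closed subset of $C_B\times[0,1]$. By a theorem of Klee \cite{klee}, there is therefore a continuous linear form $p$, positive on $\K\setminus\{0\}$, such that $B=\K\cap\{p=1\}$ is compact. We fix $p$ and define the set of \emph{atoms} and the \emph{mass} by
\[
\A=\{\psi:(\psi,s)\in\ext(B)\text{ for some }s\},\qquad \tau(u)=p(u_B,J_C(u)).
\]
An atom is a positive multiple of an extreme point of $C_B$, or it spans an extreme ray of the recession cone of $C_B$. We say that $u$ \emph{has at most $r$ atoms} if
\[
u=u_K+\sum_{l=1}^r\alpha_l\psi_l,\qquad u_K\in C_K,\quad\alpha_l\ge0,\quad\psi_l\in\A .
\]
Let $L(v,s)=(\Pi\Phi v,s)$. We set $\delta_p=0$ if $p$ is a linear combination of the coordinates of $L$, and $\delta_p=1$ otherwise.

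When $C_B$ is compact we always take $p(v,s)=s$, so that
\[
\A=\ext(C_B),\qquad \tau=J_C,\qquad \delta_p=0 .
\]
More generally, one can achieve $\delta_p=0$ whenever $\ker(\Pi\Phi)$ contains no nonzero recession direction of $C_B$. Indeed, the compact convex set $L(B)$ then misses $0$, and one may replace $p$ by $\lambda\circ L$, with $\lambda$ linear and positive on $L(B)$.

\paragraph{Faces.}
For a point $b$ of a convex set $S$, let $\Dir_S(b)=\{x:b\pm tx\in S\text{ for some }t>0\}$. This is a linear space, and $S\cap(b+\Dir_S(b))$ is the smallest face of $S$ containing $b$.

\paragraph{Size of the set of atoms.}
We measure errors through a linear map $T$ from $E$ to a normed space $X$. We call $T$ \emph{admissible} if its restriction to $C_B$ is continuous for the weak topology of $X$. The set $T(\A)$ is then bounded. Its affine Kolmogorov widths and its Gaussian averages are
\[
\omega_i=\inf_{\substack{Y\subset X\text{ affine}\\ \dim Y\le i}}\ \sup_{\psi\in\A}\dist(T\psi,Y),
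\qquad
\gamma_q=\sup\Big\{\EE\Big\|\sum_{l=1}^q\beta_lg_lt_l\Big\|:\ t_l\in T(\A),\ \sum_{l=1}^q\beta_l^2\le1\Big\},
\]
where the $g_l$ are independent standard Gaussian variables. In particular, $\omega_0$ is the radius of $T(\A)$.

\section{A quantitative representer theorem}

We work under the hypotheses of \cite{note}, with the usual normalization $0\in C$.

\begin{assumption}\label{ass}\
\begin{itemize}
\item The set $C$ is closed, convex and contains $0$.
\item The set $C_B$ is closed and locally compact.
\item The infimum in \eqref{eq:main} is finite and attained.
\end{itemize}
\end{assumption}

Fix any $u^\star\in S^\star$, and set $\tau=\tau(u^\star)$ and $r_0=m-d+\delta_p$. The set $\Sigma=\{u_B:u\in S^\star,\ \Phi u=\Phi u^\star\}$ is convex whatever $f$ is. Let $j\le\infty$ be the dimension of its smallest face containing $u_B^\star$. For an integer $k\ge0$ and an admissible $T$, we study
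\[
e_k=\inf\big\{\|T(u_B-u_B^\star)\|:\ u\in S^\star,\ \Phi u=\Phi u^\star,\ u\text{ has at most }r_0+k\text{ atoms}\big\},
\]
with $\inf\emptyset=+\infty$. Our main result concerns Hilbert norms.

\begin{theorem}\label{thm:hilbert}
Let Assumption~\ref{ass} hold, let $f$ be arbitrary, and let $T$ be admissible with values in a Hilbert space. If $k\ge j$, then $u^\star$ itself has at most $r_0+k$ atoms. If $k<j$, then for every $0\le i\le k$,
\begin{equation}\label{eq:hilbert}
e_k^2\le\frac{\tau^2\,\omega_i^2}{k-i+1}\cdot\frac{j-k}{j-i},
\end{equation}
where the last fraction is $1$ if $j=\infty$.
\end{theorem}

For compact $C_B$, the finiteness of $e_0$ gives \cite[Theorem 2]{note}, the case $k=j$ gives the count of \cite[Theorem 3]{note}, and $i=0$ gives \eqref{eq:intro}. For unbounded $C_B$ the conventions differ slightly: we count recession directions where \cite{note} counts points of extreme rays, and we spend one more atom on preserving the mass when $\delta_p=1$. When $j<\infty$, our construction only deletes atoms from a Carath\'eodory decomposition of $u^\star$ in its face. Finer bounds on that face, such as those of \cite{duval}, thus also bound the size of the approximants.

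\begin{proposition}\label{prop:sharp}
For all $m\ge1$ and $0\le i\le k<j<\infty$, the factor multiplying $\tau^2\omega_i^2$ in \eqref{eq:hilbert} cannot be decreased, even for $\ell^1$ minimization under equality constraints.
\end{proposition}

Up to an absolute constant, the principle extends to every norm.

\begin{theorem}\label{thm:norm}
Let Assumption~\ref{ass} hold. For every $f$, every admissible $T$ and every $k\ge0$,
\begin{equation}\label{eq:norm}
e_k\le43\,\tau\sum_{q>k}\frac{\gamma_q}{q^{3/2}}.
\end{equation}
\end{theorem}

Suppose that $X$ has type $a\in(1,2]$, so that $\EE\|\sum g_lx_l\|\le c_X(\sum\|x_l\|^a)^{1/a}$, and that $\|T\psi\|\le R$ on $\A$. Then $\gamma_q\le c_XR\,q^{1/a-1/2}$, and
\[
e_k\le43\Big(1+\frac a{a-1}\Big)c_X\,\tau R\,(k+1)^{1/a-1}.
\]
This is the rate of Maurey's lemma without constraints. The exponent is optimal in $\ell^a$, and no uniform rate exists in a space without nontrivial type (see Section~\ref{sec:sharp}).

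When $B$ is metrizable, Choquet's theorem \cite{phelps} provides a probability measure $\mu$ on the Borel set $\ext(B)$ such that $\tau\int b\,d\mu(b)=(u_B^\star,J_C(u^\star))$. The approximation can then be made unbiased and independent of $T$. Let $V$ be the space of functions on $B$ spanned by $1$ and the coordinates of $L$.

\begin{theorem}\label{thm:random}
Let Assumption~\ref{ass} hold, let $B$ be metrizable, and let $\mu$ be as above. For every $f$ and every $k\ge0$, there is a random solution $U\in S^\star$ with at most $r_0+k$ atoms such that $\Phi U=\Phi u^\star$ and, for every continuous linear form $h$ on $E$,
\begin{equation}\label{eq:var}
\EE\,h(U)=h(u^\star),\qquad
\Var h(U_B)\le\frac{\tau^2}{k+1}\,\min_{\varphi\in V}\int\big(h(\psi)-\varphi(\psi,s)\big)^2d\mu(\psi,s).
\end{equation}
Instead of the variance bound, one may require that $\EE\|T(U_B-u_B^\star)\|$ be at most the right-hand side of \eqref{eq:norm}, for all admissible $T$ at once.
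\end{theorem}

Finally, the objective may depend on infinitely many further measurements, provided its curvature in those is bounded above.

\begin{corollary}\label{cor}
Let $C$ be as in Assumption~\ref{ass}. Let $T$ be admissible, with values in a Hilbert space $X$, and vanish on $C_K$. Let $G:X\to\R$ be continuous with $G-\frac\beta2\|\cdot\|^2$ concave for some $\beta\ge0$, and set $\mathcal E(u)=f(\Phi u)+G(Tu)+J_C(u)$. If $\mathcal E(u)<\infty$ and $0\le i\le k$, then
\[
\inf\{\mathcal E(u'):u'\text{ has at most }r_0+k+1\text{ atoms}\}\le\mathcal E(u)+\frac{\beta\,\tau(u)^2\,\omega_i^2}{2(k-i+1)}.
\]
\end{corollary}

\section{Examples of applications}

Below, $f$ is arbitrary unless specified, and $u^\star$ is any solution. Spaces of measures carry their weak-$*$ topology.

\subsection{$\ell^1$-norm and total variation}

Let $\Omega$ be a compact metric space, $E=\M(\Omega)$ and $J_C=\|\cdot\|_\M$. The atoms are $\pm\delta_\theta$, and a finite $\Omega$ gives the $\ell^1$-norm. Take $Tu=\int\kappa\,du$, where $\kappa$ is a continuous map from $\Omega$ to the unit ball of a Hilbert space. Theorem~\ref{thm:hilbert} puts $u^\star$ within $\|u^\star\|_\M/\sqrt{k+1}$ of the solutions with $m+k$ spikes.

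For shallow networks, let $\Omega$ be the unit sphere of $\R^n$ and let $(Tu)(x)=\int(\theta\cdot x)_+\,du(\theta)$, with the supremum norm over $|x|\le1$. Symmetry and the Sudakov--Fernique inequality give
\[
\EE\sup_{|x|\le1}\Big|\sum_l\beta_lg_l(\theta_l\cdot x)_+\Big|\le2\,\EE\Big|\sum_l\beta_lg_l\theta_l\Big|\le2 .
\]
Since $\sum_{q>k}q^{-3/2}\le3/\sqrt{k+1}$, every optimal network of infinite width is within uniform distance $258\|u^\star\|_\M/\sqrt{k+1}$ of the \emph{optimal} networks with $m+k$ neurons. The constant depends neither on $m$ nor on $n$.

\subsection{Generalized total variation}

Let $J_C(u)=\|D^nu\|_\M$ on $[0,1]$, with $E$ identified with $\ker D^n\times\M([0,1])$. The atoms are the functions $\pm(\cdot-x)_+^{n-1}/(n-1)!$, see \cite{fj,ufw}. Let $T$ be the natural map into $L^2(0,1)$. The piecewise polynomials of degree less than $n$ on $N$ equal cells form a space of dimension $nN$. They reproduce any atom outside one cell, on which the atom is bounded by $N^{1-n}$. Hence $\omega_{nN}\le N^{1/2-n}$. For $k\ge2n$, the choice $N=\lfloor k/(2n)\rfloor$ gives
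\[
e_k\le c_n\|D^nu^\star\|_\M\,k^{-n}.
\]
Modulo $\ker D^n$, exact solutions with $m-d+k$ knots thus approximate any solution at the classical rate for splines with $k$ free knots.

\subsection{Nonnegativity}

Let $\mu$ be a probability measure on a compact metric space, and let $\varphi_1=1,\varphi_2,\dots,\varphi_m$ be continuous functions with span $V$. Take for $C$ the cone of nonnegative measures, $\Phi u=(\int\varphi_l\,du)_l$, and for $f$ the indicator function of $\{\Phi\mu\}$. With $p(v,s)=s+\int dv$ we have $\delta_p=0$. Theorem~\ref{thm:random} yields a random quadrature rule $\nu$ with positive weights and at most $m+k$ nodes. It is always exact on $V$, it is unbiased, and
\[
\Var\int h\,d\nu\le\frac{\dist_{L^2(\mu)}(h,V)^2}{k+1}\qquad\text{for every continuous }h.
\]
For $m=1$ the bound is the variance of the Monte Carlo method. For $k=0$ it is the variance of the Ermakov--Zolotukhin rule \cite{ez}, whose weights may be negative.

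\subsection{Total gradient variation}

Let $E=L^2(\R^2)$ with its weak topology, and $J_C(u)=\|Du\|_{\M^2}$. The set $C$ is compact, and its extreme points are $\pm\mathbf 1_F/\mathrm{Per}(F)$ with $F$ a simple set \cite{acmm}. By the isoperimetric inequality, their $L^2$ norms are at most $1/\sqrt{4\pi}$. The $L^2$ distance from $u^\star$ to the solutions which are combinations of $m+k$ indicator functions of simple sets is therefore at most
\[
\frac{\|Du^\star\|_{\M^2}}{\sqrt{4\pi(k+1)}}.
\]
Here the widths $\omega_i$ do not tend to zero, so the decay comes entirely from the factor $1/(k+1)$ in \eqref{eq:hilbert}.

\section{Proofs}

\subsection{Deleting atoms with optimal variance}

Let $A$ be a matrix with $n$ columns whose row space contains $(1,\dots,1)$. For a probability vector $w\in\R^n$, put
\[
N(w)=\{x\in\ker A:\supp x\subset\supp w\},\qquad q(w)=\dim N(w).
\]
By the rank theorem,
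\begin{equation}\label{eq:support}
|\supp w|\le\rank A+q(w).
\end{equation}
We equip $N(w)$ with the inner product $\langle x,x'\rangle=\sum_{l\in\supp w}x_lx_l'/w_l$ and its norm $|\cdot|$. For $l\in\supp w$, define $a_l\in N(w)$ by $x_l=\sqrt{w_l}\langle a_l,x\rangle$ for all $x\in N(w)$. Then
\begin{equation}\label{eq:frame}
\sum_la_l\otimes a_l=I,\qquad\sum_l\sqrt{w_l}\,a_l=0 .
\end{equation}

A \emph{reduction} of $w$ is a random probability vector $w'$ with $w'-w\in N(w)$ and $\EE w'=w$. Since $N(w')\subset N(w)$, reductions can be composed. For $h\in\R^n$, write $h\cdot w=\sum h_lw_l$ and $\Var_w(h)=\sum w_lh_l^2-(h\cdot w)^2$. Every reduction satisfies
\begin{equation}\label{eq:total}
\EE\big(h\cdot(w'-w)\big)^2=\Var_w(h)-\EE\Var_{w'}(h).
\end{equation}

\begin{lemma}\label{lem:step}
If $q=q(w)\ge1$, there is a reduction $w'$, taking finitely many values, such that $q(w')<q$ and
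\[
\EE\big(h\cdot(w'-w)\big)^2\le q^{-2}\Var_w(h)\qquad\text{for all }h\in\R^n .
\]
\end{lemma}

\begin{proof}
The set $P=\{x\in N(w):w+x\ge0\}$ is a compact polytope, and $0$ lies in its interior relative to $N(w)$. We claim that some finitely supported random point $\xi\in\partial P$ satisfies $\EE\xi=0$ and $\EE\,\xi\otimes\xi\preceq q^{-2}I$.

Suppose not. Then the compact convex set $\conv\{(x,x\otimes x):x\in\partial P\}$ is disjoint from the closed convex set $\{(0,S):S\preceq q^{-2}I\}$. Strict separation gives a vector $z$ and a symmetric operator $Q$ with
\[
\min_{x\in\partial P}\big(\langle Qx,x\rangle+\langle z,x\rangle\big)>\sup_{S\preceq q^{-2}I}\tr(QS).
\]
The supremum is finite, so $Q\succeq0$ and the supremum equals $q^{-2}\tr Q$. After adding a small multiple of $I$, we may assume $Q\succ0$. Put $c=-Q^{-1}z/2$ and $\rho^2=\langle Qc,c\rangle+q^{-2}\tr Q$.

The ellipsoid $\{x:\langle Q(x-c),x-c\rangle\le\rho^2\}$ contains $0$ and misses $\partial P$, so it lies in the interior of $P$. Each function $\sqrt{w_l}+\langle a_l,\cdot\rangle$ is thus positive on it, which means
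\[
\rho\,\langle Q^{-1}a_l,a_l\rangle^{1/2}<\sqrt{w_l}+\langle a_l,c\rangle .
\]
Squaring, summing over $l$ and using \eqref{eq:frame}, we get $\rho^2\tr Q^{-1}<1+|c|^2$. On the other hand,
\[
\rho^2\tr Q^{-1}=\langle Qc,c\rangle\tr Q^{-1}+q^{-2}\tr Q\,\tr Q^{-1}\ge|c|^2+1,
\]
because $\tr Q^{-1}\ge1/\lambda_{\min}(Q)$ and $\tr Q\,\tr Q^{-1}\ge q^2$. This contradiction proves the claim.

Set $w'=w+\xi$. Some coordinate $l\in\supp w$ of $w'$ vanishes, so $\xi\in N(w)\setminus N(w')$ and $q(w')<q$. For $x\in N(w)$, the Cauchy--Schwarz inequality gives
\[
|h\cdot x|=\Big|\sum_l(h_l-h\cdot w)x_l\Big|\le\Var_w(h)^{1/2}|x| .
\]
Together with $\EE\,\xi\otimes\xi\preceq q^{-2}I$, this proves the variance bound.
\end{proof}

We now iterate. Removing points one at a time with telescoping factors is also the pattern of reverse iterative volume sampling \cite{dw}.

\begin{proposition}\label{prop:var}
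If $q=q(w)>k\ge0$, there is a reduction $w'$ with $q(w')\le k$ and
\[
\EE\big(h\cdot(w'-w)\big)^2\le\frac{q-k}{q(k+1)}\Var_w(h)\qquad\text{for all }h\in\R^n .
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:step} until the dimension is at most $k$. By \eqref{eq:total}, a step taken at dimension $t$ keeps in expectation at least a fraction $1-t^{-2}$ of $\Var_w(h)$. These fractions lie in $[0,1]$ and the dimension decreases strictly. Induction on $q$ therefore gives
\[
\EE\Var_{w'}(h)\ge\prod_{t=k+1}^q(1-t^{-2})\Var_w(h)=\frac{k(q+1)}{(k+1)q}\Var_w(h).
\]
The result follows from \eqref{eq:total}.
\end{proof}

\subsection{Deleting atoms in an arbitrary norm}

In this subsection, $t_1,\dots,t_n$ are vectors of a normed space, $\Lambda x=\sum x_lt_l$, and $\gamma_q$ is defined with $\{t_1,\dots,t_n\}$ in place of $T(\A)$. We use two published results. In both, $N$ is a Euclidean space of dimension $q$, and $g,g'$ are independent standard Gaussian vectors of $N$.

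\begin{itemize}
\item The Maurey--Pisier inequality \cite[Theorem 2.2]{pisier}. A Lipschitz map $\phi$ from $N$ to a finite-dimensional normed space satisfies $\EE\|\phi(g)-\EE\phi(g)\|\le\frac\pi2\EE\|D\phi(g)g'\|$.
\item Tomczak-Jaegermann's theorem \cite{tj}. Let $S$ be a linear map from $N$ to a normed space, and let $(a_l)$ be a finite family with $\sum a_l\otimes a_l\preceq I$. Then there are $c_1,\dots,c_q\in N$ with $\sum c_r\otimes c_r\preceq I$ and $\sum_l\|Sa_l\|^2\le4\sum_{r=1}^q\|Sc_r\|^2$.
\end{itemize}

The next step projects a Gaussian vector on a polytope, as in Rothvoss's partial coloring method \cite{rothvoss}. The dimension of the face it reaches is computed as a divergence, as in \cite{mw}.

\begin{lemma}\label{lem:gauss}
If $q=q(w)\ge1$, there is a reduction $w'$, whose law does not depend on the $t_l$, such that
\[
\EE\,q(w')\le2q/3,\qquad\EE\|\Lambda(w'-w)\|\le3\pi\gamma_q/\sqrt q .
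\]
\end{lemma}

\begin{proof}
The symmetric polytope $P_0=\{x\in N(w):|x_l|\le w_l\text{ for all }l\}$ lies in the unit ball of $N(w)$. Let $\sigma=3/\sqrt q$, let $\xi$ be the metric projection of $\sigma g$ on $P_0$, and set $w'=w+\xi$. The law of $\xi$ is symmetric, so $w'$ is a reduction.

\emph{Dimension.} Put $N_\pm=\{x\in N(w):x_l=0\text{ whenever }\xi_l=\pm w_l\}$, so that $N(w')=N_-$. The map $g\mapsto\xi$ is Lipschitz and piecewise affine. Almost everywhere, its derivative is $\sigma$ times the orthogonal projector onto $\Dir_{P_0}(\xi)=N_+\cap N_-$. Gaussian integration by parts gives
\[
\sigma\,\EE\dim(N_+\cap N_-)=\EE\langle g,\xi\rangle\le\EE|g|\le\sqrt q .
\]
Now $\dim N_++\dim N_-\le q+\dim(N_+\cap N_-)$, and $N_+$ and $N_-$ have the same law. Hence $2\,\EE q(w')\le q+q/3$.

\emph{Error.} Composing $g'$ with an orthogonal projector does not increase $\EE\|\Lambda g'\|$, by Jensen's inequality. The Maurey--Pisier inequality thus gives $\EE\|\Lambda\xi\|\le\frac{\pi\sigma}2\EE\|\Lambda g\|$. It remains to prove that $\EE\|\Lambda g\|\le2\gamma_q$, although $n$ may be much larger than $q$.

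Choose measurably a linear form $\zeta_g$ of norm at most one on the span of the $t_l$, with $\zeta_g(\Lambda g)=\|\Lambda g\|$. Define $S:N(w)\to\ell_\infty^n$ by $(Sa)_l=\EE[\langle a,g\rangle\zeta_g(t_l)]$. By \eqref{eq:frame} and Tomczak-Jaegermann's theorem,
\[
\EE\|\Lambda g\|=\sum_l\sqrt{w_l}\,(Sa_l)_l\le\Big(\sum_l\|Sa_l\|_\infty^2\Big)^{1/2}\le2\Big(\sum_{r=1}^q\|Sc_r\|_\infty^2\Big)^{1/2}.
\]
For suitable indices $l_r$ and real numbers $\beta_r$ with $\sum\beta_r^2=1$, the last square root equals
\[
\sum_{r=1}^q\beta_r(Sc_r)_{l_r}\le\EE\Big\|\sum_{r=1}^q\beta_r\langle c_r,g\rangle t_{l_r}\Big\|.
\]
The Gaussian vector $(\langle c_r,g\rangle)_r$ has covariance at most $I$. It becomes standard after adding an independent centered Gaussian vector, so Jensen's inequality bounds the right-hand side by $\gamma_q$.
\end{proof}

\begin{proposition}\label{prop:norm}
For every $w$ and $k\ge0$ there is a reduction $w'$, whose law does not depend on the $t_l$, with $q(w')\le k$ and $\EE\|\Lambda(w'-w)\|\le43\sum_{q>k}\gamma_qq^{-3/2}$.
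\end{proposition}

\begin{proof}
Repeat the step of Lemma~\ref{lem:gauss}, which depends measurably on $w$, as long as the dimension exceeds $k$. The probability of not having stopped after $t$ steps is at most $(2/3)^tq(w)$. The process is a bounded martingale, so its final value is a reduction.

Put $\theta_q=\gamma_qq^{-3/2}$ and $\Gamma=\sum_{q>k}\theta_q$, which we may assume finite. A sum of $q+1$ vectors is $1/q$ times the total of its $q+1$ subsums of length $q$. Hence $\gamma_q\le\gamma_{q+1}\le\frac{q+1}q\gamma_q$. It follows that $\theta_q$ is nonincreasing, and that
\[
\Gamma\ge\gamma_{k+1}\int_{k+1}^\infty x^{-3/2}dx=2(k+1)\theta_{k+1}.
\]
The potential $\Psi(q)=\sum_{r=1}^q\theta_{\max(r,k+1)}$ therefore takes its values in $[0,3\Gamma/2]$.

A step from dimension $q>k$ to dimension $q'\le q$ decreases $\Psi$ by at least $\theta_q(q-q')$. The expected decrease is thus at least $\gamma_q/(3\sqrt q)$. By Lemma~\ref{lem:gauss}, the expected error of the step is at most $9\pi$ times this expected decrease. Summing over the steps bounds the total expected error by $27\pi\Gamma/2\le43\Gamma$.
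\end{proof}

\subsection{From weights to solutions}

If $\tau=0$, then $u^\star\in C_K$ and there is nothing to prove. Otherwise, set
\[
b^\star=(u_B^\star,J_C(u^\star))/\tau\in B,\qquad F=\{b\in B:Lb=Lb^\star\}.
\]
The set $F$ is compact and convex. Choose a linear map $\Theta:\R^m\to C_K$ with $\Phi\Theta=I-\Pi$. For $b=(v,s)\in\K$ with $\tau\Pi\Phi v=\Pi\Phi u^\star$, define
\[
u(b)=u^\star+(I-\Theta\Phi)(\tau v-u_B^\star).
\]
Then
\begin{equation}\label{eq:lift}
u(b)_B=\tau v,\qquad\Phi u(b)=\Phi u^\star,\qquad J_C(u(b))\le\tau s .
\end{equation}
In particular, $u(b)\in S^\star$ for every $b\in F$. If moreover $b$ is a convex combination of $r$ extreme points of $B$, then $u(b)$ has at most $r$ atoms.

The next lemma is the analogue of the argument which saves one atom in \cite{long}.

\begin{lemma}\label{lem:rank}
If a Radon probability measure $\mu$ on $B$ has its barycenter in $F$, then the image of $V$ in $L^2(\mu)$ has dimension at most $r_0$.
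\end{lemma}

\begin{proof}
The coordinates of $(v,s)\mapsto\Pi\Phi v$ span a subspace $V_0$ of $L^2(\mu)$ of dimension at most $m-d$. Let $\chi$ be the function $s$ minus its orthogonal projection on $V_0$. It is bounded, so $(1-t\chi)\mu$ is a positive measure for small $t>0$. The point $b=\int b'\,(1-t\chi(b'))\,d\mu(b')$ then lies in $\K$, and $Lb=Lb^\star-(0,t\int\chi^2d\mu)$. By \eqref{eq:lift} and the optimality of $u^\star$, we have $\chi=0$ in $L^2(\mu)$. Thus $s\in V_0$. If $\delta_p=0$, then also $1=p\in V_0$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:hilbert} and~\ref{thm:norm}]
\emph{Step 1: a finite decomposition.} For $b\in F$ we have $\Dir_F(b)=\Dir_B(b)\cap\ker L$. If this space has finite dimension, so does the smallest face of $B$ containing $b$. That face is compact. By the Minkowski--Carath\'eodory theorem, $b$ is then a convex combination of affinely independent extreme points of $B$.

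The map $(v,s)\mapsto\tau v$ sends $F$ injectively into $\Sigma$, so $\dim\Dir_F(b^\star)\le j$. If $j<\infty$, we take $b=b^\star$ with a decomposition as above.

If $j=\infty$, fix $\eta>0$. The same observation gives $\ext(F)\subset\conv\ext(B)$, so $F\cap\conv\ext(B)$ is dense in $F$ by the Krein--Milman theorem. The map $(v,s)\mapsto Tv$ is weakly continuous on $B$, since $v$ stays in a fixed multiple of $C_B$. Convex subsets of $X$ have the same weak and norm closures. We can therefore choose $b=(v,s)\in F\cap\conv\ext(B)$ with $\|T(\tau v-u_B^\star)\|\le\eta$. As $\eta$ is arbitrary, it is enough to approximate $u(b)$.

In both cases, write $b=\sum_{l=1}^nw_lb_l$ with $w$ a positive probability vector and $b_l=(\psi_l,s_l)\in\ext(B)$. Let $A$ be the matrix with columns $(1,Lb_l)$, and let $q=q(w)$. Lemma~\ref{lem:rank} gives $\rank A\le r_0$. Moreover $q\le j$: when $j<\infty$, the map $x\mapsto\sum x_lb_l$ injects $N(w)$ into $\Dir_F(b^\star)$. If $q\le k$, then $u(b)$ has at most $r_0+k$ atoms by \eqref{eq:support}. This covers the case $k\ge j$, and we now assume $q>k$.

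\emph{Step 2: arbitrary norms.} Apply Proposition~\ref{prop:norm} with $t_l=T\psi_l$. The point $b'=\sum w_l'b_l$ lies in $F$. By \eqref{eq:support}, $u(b')$ is a solution with at most $r_0+k$ atoms. Since $T(u(b')_B-u(b)_B)=\tau\Lambda(w'-w)$, some realization satisfies the bound in \eqref{eq:norm}.

\emph{Step 3: Hilbert norms.} We match $i$ further linear forms exactly, a device also used in kernel quadrature \cite{hol}. Let $Y\subset X$ be an affine subspace of dimension at most $i$, and let $P_Y$ be the orthogonal projector onto its direction. Append to the $l$-th column of $A$ the coordinates of $P_YT\psi_l$. This raises the rank by some $i'\le i$, and lowers $q(w)$ to $q-i'$.

Apply Proposition~\ref{prop:var} to the new matrix, with $k-i'$ in place of $k$. By \eqref{eq:support}, we again obtain solutions with at most $r_0+k$ atoms. Also $P_Y\Lambda(w'-w)=0$. Sum the variance bound over an orthonormal basis of the span of the vectors $(I-P_Y)T\psi_l$. Since a variance is at most the second moment about any point,
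\begin{equation}\label{eq:second}
\EE\|\Lambda(w'-w)\|^2\le\frac{q-k}{(q-i')(k-i'+1)}\sum_lw_l\dist(T\psi_l,Y)^2 .
\end{equation}
The fraction is nondecreasing in $i'$ and in $q$, and we have $i'\le i$ and $q\le j$. Choosing a good realization and taking the infimum over $Y$ proves \eqref{eq:hilbert}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Define $F$ from $u$ instead of $u^\star$, and repeat Steps 1 and 3 as in the case $j=\infty$. Lemma~\ref{lem:rank} is replaced by the trivial bound $\dim V\le r_0+1$. By \eqref{eq:lift}, passing from $u$ to $u(b')$ does not increase $f\circ\Phi+J_C$. Jensen's inequality gives
\[
\EE\,G(Tu(b'))\le G(Tu(b))+\tfrac\beta2\,\tau(u)^2\,\EE\|\Lambda(w'-w)\|^2 .
\]
We conclude from \eqref{eq:second} and the continuity of $G$, letting $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Fix a metric on $B$. For $N\ge1$, partition $B$ into finitely many Borel sets $B_l$ of diameter at most $1/N$, and discard those of measure zero. Put $w_l=\mu(B_l)$ and $\mu_l=\mu(\cdot\mid B_l)$. The matrix $A$ with columns $(1,\int L\,d\mu_l)$ has rank at most $r_0$ by Lemma~\ref{lem:rank}. Let $w'$ be given by Proposition~\ref{prop:var}, or $w'=w$ if $q(w)\le k$.

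The random measure $\nu_N=\sum w_l'\mu_l$ has mean $\mu$, and its barycenter lies in $F$. It is within Wasserstein distance $1/N$ of the compact set of probability measures with at most $r_0+k$ support points. For a continuous function $H$ on $B$ and $\varphi\in V$, the integral $\int\varphi\,d\nu_N$ is deterministic, so
\[
\Var\int H\,d\nu_N\le\frac1{k+1}\sum_lw_l\Big(\int(H-\varphi)\,d\mu_l\Big)^2\le\frac1{k+1}\int(H-\varphi)^2d\mu .
\]

The probability measures on $B$ form a compact metric space, so a subsequence of $(\nu_N)$ converges in law to some $\nu$. Almost surely, $\nu$ has at most $r_0+k$ support points and its barycenter $b_\nu$ lies in $F$. The variance bound and the identity $\EE\nu=\mu$ pass to the limit. That identity gives $\EE\,\nu(\ext B)=1$. Hence the support points of $\nu$ are almost surely extreme, even if $\ext(B)$ is not closed. The random solution $U=u(b_\nu)$ satisfies \eqref{eq:var}.

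For the last assertion, use Proposition~\ref{prop:norm} instead. The vectors $t_l=T\int v\,d\mu_l(v,s)$ lie in the closed convex hull of $T(\A)$, which has the same averages $\gamma_q$ by convexity. The error is a nonnegative lower semicontinuous function of $\nu$, so the bound on its expectation also passes to the limit.
\end{proof}

\subsection{Optimality}\label{sec:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $N=j-i+1$ and $0<\eta<1$. On $E=\R^{m-1}\times\R^i\times\R^N$, with $u=(x,y,z)$, take $J_C=\|\cdot\|_1$ and
\[
\Phi u=\Big(x,\ \sum_ly_l+\sum_lz_l\Big),\qquad u^\star=\Big(\eta\mathbf1,\ \eta\mathbf1,\ \frac{\mathbf1}N\Big),\qquad Tu=(\eta^{-2}y,\ z-\bar z\mathbf1),
\]
where $\bar z$ is the mean of the entries of $z$ and the target of $T$ is Euclidean. Let $f$ be the indicator function of $\{\Phi u^\star\}$. The solutions are the points with $x=\eta\mathbf1$, $y\ge0$, $z\ge0$ and $\sum y_l+\sum z_l=1+i\eta$. They form a simplex of dimension $j$ with $u^\star$ in its relative interior. We have $r_0=m$, $\tau=1+O(\eta)$ and $\omega_i^2\le1-1/N$.

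Let $u$ be a solution with at most $m+k$ atoms and $\|T(u-u^\star)\|\le1$. Then $|y_l-\eta|\le\eta^2$, so all entries of $x$ and $y$ are nonzero. Hence $z$ has at most $k-i+1$ nonzero entries, and their sum is $1+O(\eta^2)$. By the Cauchy--Schwarz inequality,
\[
\|T(u-u^\star)\|^2\ge(1-O(\eta^2))\Big(\frac1{k-i+1}-\frac1N\Big)=(1-O(\eta^2))\Big(1-\frac1N\Big)\frac{j-k}{(k-i+1)(j-i)}.
\]
The same lower bound is trivial when $\|T(u-u^\star)\|>1$. Letting $\eta\to0$ completes the proof.
\end{proof}

In the same example, take $i=0$ and $Tu=z\in\ell^a_N$. Then $e_k\ge(k+1)^{1/a-1}-N^{1/a-1}$, and letting $N\to\infty$ shows that the exponent obtained from Theorem~\ref{thm:norm} is optimal for $1<a\le2$. For $a=1$ we get $e_k\ge2(1-(k+1)/N)$. A Banach space without nontrivial type contains the spaces $\ell^1_N$ with uniformly bounded distortion \cite{mp}. In such a space, no bound of the form $e_k\le\tau R\,\varepsilon_k$ with $\varepsilon_k\to0$ can hold for all problems, even with $m=1$.

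\end{document}
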